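# The Price of Bands: Tight Bounds on the Conservatism of Multi-band Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Büsing and D'Andreagiovanni proposed multi-band uncertainty sets as a way to follow arbitrary distributions more closely than a single deviation band can. We determine how closely this can be done. We consider one constraint with $n$ independent coefficients of known distribution. The set must guarantee a violation probability of at most $\varepsilon\le 1/20$ for every non-negative solution, and we compare its safety margin with the Conditional Value-at-Risk. For fixed $\varepsilon$ and $K\le\ln n$ bands besides the nominal one, the best set exceeds this benchmark, in the worst case, by a factor of order $K^{1/3}n^{1/(3K+2)}+K^{1/2}n^{1/(4K+2)}$. With any larger number of bands the order is $\sqrt{\ln n}$. For $\varepsilon\le1/n$ the order is $n^{1/(2K+1)}$ when $K$ is fixed, and $\ln n/\ln\ln n$ when $K$ is unrestricted. The lower bounds hold for all multi-band sets, already for symmetric deviations in $\{-1,0,1\}$. The upper bounds come from one explicit calibration rule. Replacing the separate bounds on the bands by one weighted budget reduces the factor to an absolute constant.

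## 1 Introduction

When the coefficients of a constraint are random, a solution needs a safety margin. Robust Optimization obtains this margin from an uncertainty set: the solution must survive the worst scenario in the set. If the set is too small, the constraint fails too often. If it is too large, good solutions are discarded.

In the model of Bertsimas and Sim [6], each coefficient has one deviation value, and at most $\Gamma$ coefficients deviate. Following an idea of Bienstock [7], Büsing and D'Andreagiovanni [8] allowed several bands, each with its own deviation values and its own bounds on the number of coefficients. They gave a compact robust counterpart, a separation routine based on min-cost flow, an algorithm for binary programs and a bound on the violation probability. Their motivation was that more bands describe an arbitrary distribution better and so reduce conservatism.

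Each band has a cost. It adds $n$ inequalities to the counterpart of a constraint, and it raises the exponent in the running time of their algorithm for binary programs. It is therefore natural to ask what $K$ bands can gain, and whether the conservatism disappears as $K$ grows. We answer both questions for independent coefficients. Our lower bounds use exact probabilities and fully known distributions, so neither more data nor a sharper probability bound can overcome them.

**Outline of our contributions.** We call a set *safe* if it guarantees violation probability at most $\varepsilon$ for all $x\ge0$. Its *overprotection* is the largest ratio between its margin and the Conditional Value-at-Risk (CVaR). For $\varepsilon\le1/20$, we:

1. characterize the best set for Gaussian coefficients exactly, and show that coefficient-dependent deviations do not help when these are identically distributed (Section 2);
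2. give a calibration rule for arbitrary independent coefficients, which treats each coefficient separately (Section 3);
3. construct three-point distributions on which every safe set overprotects (Section 4);
4. show that these bounds match for all $n\ge3$ and $K\ge1$, both for fixed $\varepsilon$ and for small $\varepsilon$ (Section 5);
5. prove that proportional deviations, for which separation is mere sorting, can lose a factor $\Omega(n^{1/4})$ at fixed $\varepsilon$ with any number of bands, whereas a pooled budget loses only a constant (Section 6).

The optimal overprotection has the following orders as $n\to\infty$.

| Coefficients | $K$ fixed | $K$ unrestricted |
|---|---|---|
| Gaussian | $n^{1/(4K+2)}$ | $\sqrt{\ln n}$ |
| worst case, $\varepsilon$ fixed | $n^{1/(3K+2)}$ | $\sqrt{\ln n}$ |
| worst case, $\varepsilon\le 1/n$ | $n^{1/(2K+1)}$ | $\ln n/\ln\ln n$ |

**Review of related literature and comparisons with our work.** CVaR is the standard convex substitute for a chance constraint [14,17], and it corresponds to an uncertainty set [2]. Probabilistic guarantees for given or data-driven sets are derived in [3,4,6,8]. These works certify that a set is safe, whereas we bound the quality of all safe multi-band sets. Later work on the multi-band model, such as [10], concerns algorithms and applications.

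The closest result in Robust Optimization is due to Bertsimas, Pachamanova and Sim [5]. They compare the single-band margin with the Euclidean norm, and the best $\Gamma$ gives distortion $n^{1/4}$. Our Gaussian exponent for $K=1$ is $1/6$, because we also let the modeler shift the nominal values. General polyhedra of small extended size approximate the Euclidean ball arbitrarily well [1].

If all coefficients have the same non-negative deviation values, the multi-band margin is an ordered norm. Grouping the ranks of such norms geometrically is a standard device [9]. Patton, Russo and Singla [15] approximate any symmetric norm by an ordered norm within $O(\log n)$, with a nearly matching lower bound. It is also classical that the weights $\sqrt r-\sqrt{r-1}$ approximate the Euclidean norm within order $\sqrt{\log n}$. These results concern symmetric norms. Here neither the benchmark nor the set needs to be symmetric, and the number of bands is prescribed. We know of no earlier bounds in this setting.

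Lemma 3 belongs to a classical family of Orlicz-type estimates for independent sums [11,13], and its proof uses the stopping argument of Hoffmann-Jørgensen [12]. We include the proof because we need a one-sided version with absolute constants.

### 1.1 Model and Notation

Throughout, $n\ge3$, $K\ge1$ and $0<\varepsilon\le1/20$. We consider a constraint $a'x\le b$ with $x\in\mathbb R^n_+$ and write $\xi_j=a_j-E[a_j]$. The $\xi_j$ are independent and integrable, and none is almost surely zero. We write $1_A$ for the indicator vector of a set $A$ of coefficients.

By Lemma 1 of [8], a multi-band set has a worst scenario in which each band holds a prescribed number of coefficients, each at the upper end of its band. We number the $n$ available places by *ranks*, starting from the highest band.

A *$K$-band set* is then given by a partition of the ranks $1,\dots,n$ into at most $K+1$ intervals, called *bands*, and by real numbers
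$$d_j(1)\ge d_j(2)\ge\dots\ge d_j(n),\qquad j=1,\dots,n,$$
that are constant on each band. Its margin is
$$DEV(x)=\max_{\sigma}\ \sum_{j}d_j(\sigma(j))\,x_j ,$$
where $\sigma$ ranges over all permutations.

Deviations are measured from the means. The definition therefore covers negative bands, lower bounds on the band counts and arbitrary nominal values. Conversely, each such set is one of [8], with nominal values $E[a_j]+d_j(n)$. That paper asks for strictly increasing deviation values, which an arbitrarily small upward perturbation provides.

The set is *safe* if $\Pr[\xi'x>DEV(x)]\le\varepsilon$ for all $x\ge0$. Our benchmark is the CVaR [17],
$$R(x)=\min_{\tau\in\mathbb R}\Big\{\tau+\tfrac1\varepsilon E(\xi'x-\tau)^+\Big\}=\max\Big\{E[Z\,\xi'x]:\ 0\le Z\le\tfrac1\varepsilon,\ E[Z]=1\Big\}.\tag{1}$$
It is positive for $x\neq0$ and satisfies $\Pr[\xi'x>R(x)]\le\varepsilon$. Since $E[Z^2]\le1/\varepsilon$, it also satisfies
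$$R(x)\le\sqrt{E[(\xi'x)^2]/\varepsilon}.\tag{2}$$
We use CVaR because the quantile itself can be zero, as it is for a single rare deviation.

The *overprotection* of a set is $\sup_{x\ge0,\,x\ne0}DEV(x)/R(x)$. We study
$$\rho(n,K,\varepsilon)=\sup_{\xi}\ \inf\{\text{overprotection of a safe $K$-band set for }\xi\}.$$
Our lower bounds assume only safety. Our upper bounds give $DEV\ge R$, which is stronger.

Overprotection translates into loss of objective value. Suppose that $DEV(x^*)\ge\rho R(x^*)$, and maximize $t\ge0$ subject to $x=tx^*$ and $\xi'x\le1$. The robust optimum is then at most $1/\rho$ times the chance-constrained optimum.

Two simple facts will be used repeatedly.

**Lemma 1.** *Let $N$ be $R$ or the Euclidean norm, and let $DEV\le\rho N$ on $\mathbb R^n_+$ with $\rho\ge0$. Replacing each $d_j(r)$ by its positive part does not decrease $DEV$ and preserves this inequality.*

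*Proof.* Setting coordinates of $x$ to zero does not increase $N(x)$. For $R$ this follows from (1) and Jensen's inequality. Fix $\sigma$, and obtain $\tilde x$ from $x$ by setting to zero the coordinates with $d_j(\sigma(j))<0$. Then
$$\sum_j d_j(\sigma(j))^+x_j\le DEV(\tilde x)\le\rho N(\tilde x)\le\rho N(x).\qquad\square$$

In all lower bounds we thus assume $d\ge0$. Then any placement of some coefficients in distinct ranks gives a lower bound on $DEV$. Moreover, $DEV(1_A)$ is attained by placing $A$ in the ranks $1,\dots,|A|$.

Given powers of two $u,v\ge1$, we call a power of two $s\le n/v$ *free* if all ranks in $(s/u,\,vs]$ belong to one band.

**Lemma 2.** *Suppose that $2^Ku^Kv^{K+1}\le n$, and put $I=K+K\log_2(uv)$. For every $K$-band set, at least $K$ of the numbers $1,2,\dots,2^{I-1}$ are free.*

*Proof.* We have $v2^I\le n$. If $s$ is not free, one of the first $K$ bands ends at a rank $\Gamma$ with $s/u<\Gamma<vs$. For a given $\Gamma$, this holds for at most $\log_2(uv)$ powers of two. $\square$

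## 2 The Best Set for Gaussian Coefficients

For standard Gaussian $\xi_j$, a set is safe exactly when $DEV(x)\ge z_\varepsilon\|x\|_2$, where $z_\varepsilon$ is the upper $\varepsilon$-quantile. Also, $R(x)/(z_\varepsilon\|x\|_2)$ depends only on $\varepsilon$ and lies between 1 and an absolute constant. The question is thus how well a margin can approximate the Euclidean norm.

Let $\gamma(n,K)$ be the minimum of $\|\lambda\|_2$ over all $\lambda_1\ge\dots\ge\lambda_n\ge0$ that take at most $K+1$ values and satisfy
$$\Lambda(s):=\lambda_1+\dots+\lambda_s\ge\sqrt s,\qquad s=1,\dots,n.\tag{3}$$

**Theorem 1.** *Every $K$-band set with $DEV(1_A)\ge\sqrt{|A|}$ for all $A$ has $\sup_x DEV(x)/\|x\|_2\ge\gamma(n,K)$. Some $K$-band set, with the same deviations for all coefficients, satisfies $\|x\|_2\le DEV(x)\le\gamma(n,K)\|x\|_2$ for all $x\ge0$.*

*Proof.* For the second claim, take an optimal $\lambda$ and put $d_j(r)=\lambda_r$. The upper bound is the Cauchy–Schwarz inequality. Every $x\ge0$ is a non-negative combination of indicators of nested sets, and $DEV$ is additive on this combination. So (3) and the triangle inequality give the lower bound.

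For the first claim, assume $d\ge0$ and let $\rho$ be the supremum. Then $\rho^2=\max_\sigma\sum_jd_j(\sigma(j))^2$. Duality for this assignment problem gives numbers $w_r,z_j$ with
$$d_j(r)^2\le w_r+z_j,\qquad \sum_rw_r+\sum_jz_j=\rho^2 .$$
We may take $w_r=\max_j(d_j(r)^2-z_j)$. Then $w$ is non-increasing and constant on each band.

Number the coefficients so that $z_1\le\dots\le z_n$, and let $A=\{1,\dots,s\}$. With $\sigma$ ranging over the permutations of $A$,
$$\sqrt s\le DEV(1_A)\le\max_\sigma\sum_{j\le s}\sqrt{w_{\sigma(j)}+z_j}=\sum_{r\le s}\sqrt{w_r+z_r}.\tag{4}$$
The equality follows from concavity: exchanging two partners so that the larger $w$ meets the smaller $z$ keeps the total of the two arguments and brings them closer together.

Let $\bar z_r$ be the mean of $z_i$ over the indices $i$ in the band of $r$, and put $\lambda_r=\sqrt{w_r+\bar z_r}$. Then $\lambda$ is constant on each band and $\|\lambda\|_2=\rho$.

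On an initial segment of a band, the mean of the $z_i$ is at most their mean on the whole band. By Jensen's inequality, the right side of (4) is therefore at most $\lambda_1+\dots+\lambda_s$. Sorting $\lambda$ into non-increasing order preserves (3), so $\rho\ge\gamma(n,K)$. $\square$

**Proposition 1.** *For every $K$,*
$$\gamma(n,K)^2\ \ge\ \sum_{r=1}^n\big(\sqrt r-\sqrt{r-1}\big)^2=\tfrac14\ln n+O(1),$$
*with equality for $K\ge n-1$. Moreover, with $h=\min\{K,\lfloor\ln n\rfloor\}$,*
$$\tfrac1{256}\,h\,n^{1/(2h+1)}\le\gamma(n,K)^2\le4h\,n^{1/(2h+1)}.$$

*Proof.* The sequence $\delta_r=\sqrt r-\sqrt{r-1}$ is decreasing and satisfies (3) with equality. For any feasible $\lambda$, summation by parts gives $\lambda'\delta\ge\delta'\delta$, so $\|\lambda\|_2\ge\|\delta\|_2$. Since $1/(4r)\le\delta_r^2\le1/(4(r-1))$ for $r\ge2$, the first claim follows. In particular $\gamma^2\ge\frac14\ln n$.

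Put $y=n^{1/(2h+1)}$. For the upper bound, let $v=\lceil y\rceil$ and set $\lambda_r=v^{1-k}$ for $v^{2k-3}<r\le v^{2k-1}$, where $k=1,\dots,h+1$. Consider a rank $s$ in band $k$:

- If $s\ge v^{2k-2}$, then $\Lambda(s)\ge sv^{1-k}\ge\sqrt s$.
- Otherwise $k\ge2$, and $\Lambda(s)\ge v^{2k-3}v^{2-k}=v^{k-1}\ge\sqrt s$.

Each band contributes at most $v$ to $\|\lambda\|_2^2$. Hence $\gamma^2\le(h+1)v\le4hy$.

We turn to the lower bound. If $y<4$, then $\gamma^2\ge h/4\ge hy/16$. If $y\ge4$, then $h=K$, because $h=\lfloor\ln n\rfloor$ would give $y\le e$. In this case take an optimal $\lambda$ and apply Lemma 2, with $u=v$ the largest power of two not exceeding $y/2$.

For a free $s$ we have
$$\sqrt s\le\Lambda(\lfloor s/v\rfloor)+s\lambda_{vs}.$$
If the first term is at least $\sqrt s/2$, put $t=s/v$, which is then an integer. Otherwise put $t=vs$. In both cases $\Lambda(t)^2/t\ge v/4$.

This yields at least $K/2$ distinct powers of two $t$. Since $\Lambda(i)/i$ is non-increasing, each of them satisfies $\sum_{t/2<i\le t}(\Lambda(i)/i)^2\ge v/8$. Hardy's inequality $\sum_i(\Lambda(i)/i)^2\le4\|\lambda\|_2^2$ now gives $\gamma^2\ge Kv/64\ge Ky/256$. $\square$

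The same obstruction occurs for bounded deviations.

**Corollary 1.** *If the $\xi_j$ are uniform random signs, every safe $K$-band set has overprotection at least $\frac12\sqrt\varepsilon\,\gamma(n,K)$.*

*Proof.* A sum $S$ of $s$ signs has $E[S^4]\le3s^2$. By the Paley–Zygmund inequality and symmetry, $\Pr[S\ge\sqrt s/2]\ge3/32>\varepsilon$. Safety thus implies $2\,DEV(1_A)\ge\sqrt{|A|}$. Apply Theorem 1 and (2). $\square$

## 3 Calibrating the Bands for Arbitrary Distributions

We first replace CVaR by a separable expression. Put $p=\ln(1/\varepsilon)$, and for $t\ge0$ define
$$M_j(t)=\sup\Big\{t\,E[g\xi_j]-\tfrac1pE[g\ln g]:\ g=g(\xi_j),\ 0\le g\le\tfrac1\varepsilon,\ E[g]=1\Big\}.$$
This function is finite, convex, non-negative and unbounded, and $M_j(0)=0$. We claim that
$$\tfrac\varepsilon2\lambda^2M_j(t)\le M_j(\lambda t)\le\lambda M_j(t),\qquad0\le\lambda\le1.\tag{5}$$

The right inequality is convexity. For the left one, note that on $[0,1/\varepsilon]$
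$$\tfrac\varepsilon2(g-1)^2\le g\ln g-g+1\le(g-1)^2 .$$
Given an admissible $g$, let $\eta=\varepsilon\lambda/2$ and $\tilde g=1+\eta(g-1)$. Then $E[\tilde g\xi_j]=\eta E[g\xi_j]$ and $E[\tilde g\ln\tilde g]\le\eta\lambda E[g\ln g]$. Hence $M_j(\lambda t)\ge\eta\lambda M_j(t)$, as claimed.

It follows that $M_j$ is an increasing bijection of $[0,\infty)$. For $x\ge0$ with $x\neq0$, define $\|x\|_M$ by $\sum_jM_j(x_j/\|x\|_M)=1$.

**Lemma 3.** *For all $x\ge0$, we have $\frac12R(x)\le\|x\|_M\le20R(x)$.*

*Proof.* Let $Z$ attain the maximum in (1), and put $g_j=E[Z\mid\xi_j]$. Relative entropy is superadditive with respect to a product measure, so
$$\sum_jE[g_j\ln g_j]\le E[Z\ln Z]\le p.$$
Therefore $R(x)=\sum_jx_jE[g_j\xi_j]\le1+\sum_jM_j(x_j)$. Taking $\|x\|_M=1$ proves the first inequality.

For the second, scale $x$ so that $R(x)=1/4$. Put $X_j=x_j\xi_j$, $S_i=X_1+\dots+X_i$ and $S=S_n$.

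*Step 1: the whole sum.* Let $\tau$ attain the minimum in (1), so that $E(S-\tau)^+=\varepsilon(1/4-\tau)$. The left side is at least $\max\{0,-\tau\}$, which gives $|\tau|\le1/4$. Consequently
$$E(S-1)^+\le\varepsilon/2,\qquad E|S|=2E[S^+]\le2\big(\tau^++\varepsilon(1/4-\tau)\big)\le1/2.\tag{6}$$

*Step 2: large summands.* Let $B_j$ be the event that $|S_i|\le1$ for all $i<j$. By Doob's inequality and (6), $\Pr[B_j]\ge1/2$. The events $C_j=B_j\cap\{X_j>2\}$ are disjoint, and on $C_j$ we have $S_j-1\ge X_j-2>0$. By independence,
$$\frac\varepsilon2\ge\sum_jE[(S-1)1_{C_j}]=\sum_jE[(S_j-1)1_{C_j}]\ge\frac12\sum_jE(X_j-2)^+ .\tag{7}$$

*Step 3: truncated summands.* Let $Y_j=\min\{X_j,2\}$. For each $i$, the inequalities of Doob and Jensen give
$$\Pr\Big[\max_{l>i}\sum_{i<j\le l}Y_j>2\Big]\le\Pr\Big[\max_{l>i}(S_l-S_i)>2\Big]\le E(S-S_i-1)^+\le E(S-1)^+\le\frac\varepsilon2 .$$
Read $Y_1,Y_2,\dots$ in order, and close a block as soon as its sum exceeds 2. Let $L$ be the number of closed blocks. By independence, $\Pr[L\ge m]\le(\varepsilon/2)^m$.

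A closed block has sum at most 4, and the remainder has sum at most 2. So $\sum_jY_j\le4L+2$, and
$$\prod_jE\big[e^{pY_j/4}\big]\le\sum_{m\ge0}(\varepsilon/2)^m\varepsilon^{-m-1/2}=2\varepsilon^{-1/2}\le e^p.\tag{8}$$

*Step 4: conclusion.* We have $X_j=Y_j+(X_j-2)^+$. The Gibbs inequality $E[gY]\le E[g\ln g]+\ln E[e^Y]$ and the bound $g\le1/\varepsilon$ give
$$M_j(x_j/4)\le\tfrac1p\ln E\big[e^{pY_j/4}\big]+\tfrac1{4\varepsilon}E(X_j-2)^+ .$$
By (7) and (8), the right sides sum to at most $5/4$. By convexity, $\sum_jM_j(x_j/5)\le1$. Thus $\|x\|_M\le5=20R(x)$. $\square$

The deviation values will be built from the numbers
$$\beta_j(s)=\frac{1}{s\,M_j^{-1}(1/s)},\qquad s\ge1.$$
This is the slope of the chord of $M_j$ from the origin to height $1/s$, so it is non-increasing in $s$. Put $m_j=M_j(x_j)$. Comparing $x_j$ with $M_j^{-1}(1/s)$ in (5) gives
$$m_j\le\tfrac1s\ \Longrightarrow\ m_j\le\beta_j(s)x_j\le\min\Big\{\tfrac1s,\sqrt{\tfrac{2m_j}{\varepsilon s}}\Big\},\tag{9}$$
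$$m_j\ge\tfrac1s\ \Longrightarrow\ \tfrac1s\le\beta_j(s)x_j\le m_j.\tag{10}$$

**Theorem 2.** *Let $u,v\ge1$ be integers with $u^Kv^{K+1}\ge n$. Put $s_k=(uv)^{k-1}$, $\Gamma_k=vs_k$ for $k\ge1$, and $\Gamma_0=0$. For $k=1,\dots,K+1$, let band $k$ consist of the ranks $r\le n$ in $(\Gamma_{k-1},\Gamma_k]$, with deviations*
$$d_j(r)=2\beta_j(s_k)+2u\,\beta_j(s_{k+1}).$$
*Then $R(x)\le DEV(x)\le40\,\Phi\,R(x)$ for all $x\ge0$, where*
$$\Phi=1+u+\min\Big\{(K+1)(v+1),\ \sqrt{2(K+1)/\varepsilon}\,\big(\sqrt u+\sqrt v\big)\Big\}.$$

*Proof.* The bands cover all ranks, and the deviations are non-increasing. By Lemma 3 it suffices to show that $2\le DEV(x)\le2\Phi$ when $\sum_jm_j=1$.

For the lower bound, number the coefficients so that $m_1\ge\dots\ge m_n$, and give rank $j$ to coefficient $j$. There are two cases.

- Some $k$ has $\Gamma_k\le n$ and $m_{\Gamma_k}\ge1/s_{k+1}$. By (10), each of the first $\Gamma_k$ coefficients contributes at least $2u/s_{k+1}=2/\Gamma_k$.
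- No such $k$ exists. Then every coefficient $j$ in band $k$ has $m_j\le1/s_k$; for $k=1$ this just says $m_j\le1$. By (9), it contributes at least $2m_j$.

In both cases the total is at least 2.

For the upper bound, fix any assignment. Let $J_k$ be the set of coefficients in band $k$, and put $\mu_k=\sum_{j\in J_k}m_j$. Since $|J_k|\le\Gamma_k$, inequalities (9), (10) and Cauchy–Schwarz give
$$\sum_{j\in J_k}\beta_j(s_k)x_j\le\mu_k+\min\big\{v,\sqrt{2v\mu_k/\varepsilon}\big\},$$
$$u\sum_{j\in J_k}\beta_j(s_{k+1})x_j\le u\mu_k+\min\big\{1,\sqrt{2u\mu_k/\varepsilon}\big\}.$$
Now sum over $k$, using $\sum_k\mu_k=1$ and $\sum_k\sqrt{\mu_k}\le\sqrt{K+1}$. $\square$

**Remark 1.** The band sizes do not depend on the distributions, and the deviations of a coefficient do not depend on the other coefficients. The resulting set is not a histogram. For random signs and even $n$, a histogram admits a scenario with $n/2$ coefficients at $+1$. By (2), any set containing such a scenario has overprotection at least $\sqrt{\varepsilon n/2}$.

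## 4 Lower Bounds from Rare Deviations

A coefficient has *type $s$*, for an integer $s\ge1$, if $\xi_j$ takes each of the values $\pm1$ with probability $2\varepsilon/s$ and is zero otherwise. One coefficient of large type needs little protection, but $s$ of them together need a full unit. We show that each type occupies its own range of ranks. The adversary can then exploit many types at once, although they rarely deviate together.

For a set $A$ of typed coefficients, let $\omega(A)$ be the sum of the reciprocals of their types.

**Lemma 4.** *With $\omega=\omega(A)$, we have*
$$R(1_A)\le\min\{2\omega,\ 2\sqrt\omega,\ 1+2\varepsilon\omega^2\}.$$
*If $A$ consists of $s$ coefficients of type $s$, every safe set has $DEV(1_A)\ge1$.*

*Proof.* Let $S=\xi'1_A$, and let $N$ count the coefficients of $A$ at $+1$. Then $E[S^+]\le E[N]=2\varepsilon\omega$ and $E[S^2]=4\varepsilon\omega$. Also,
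$$E(S-1)^+\le E\tbinom N2\le2\varepsilon^2\omega^2 .$$
The three bounds follow from (1) with $\tau=0$, from (2), and from (1) with $\tau=1$.

For the second claim,
$$\Pr[S\ge1]\ge2\varepsilon(1-4\varepsilon/s)^{s-1}\ge2\varepsilon(1-4\varepsilon)>\varepsilon.\qquad\square$$

**Lemma 5.** *Consider a safe set with $d\ge0$ and overprotection at most $u/4$, where $u\ge1$. Let $A$ consist of $s$ coefficients of type $s$. Some of them can be placed in distinct ranks of $(s/u,s]$ with total deviation at least $1/2$.*

*Proof.* By Lemma 4, some placement of $A$ in the ranks $1,\dots,s$ has total deviation at least 1. Let $A'$ be the part in ranks at most $s/u$. Then $\omega(A')\le1/u$, so $A'$ contributes at most
$$DEV(1_{A'})\le\tfrac u4\cdot\tfrac2u=\tfrac12.\qquad\square$$

**Proposition 2.**

*(a) If $T\ge1$ is an integer with $T^T\le n$, then for every $K$,*
$$\rho(n,K,\varepsilon)\ge\min\Big\{\frac T4,\ \frac{T}{2+4\varepsilon T^2}\Big\}.$$

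*(b) If $u\ge1$ and $v\ge2$ are powers of two with $2^Ku^Kv^{K+1}\le n$, then*
$$\rho(n,K,\varepsilon)\ge\min\Big\{\frac u4,\ \max\Big\{\sqrt{\frac{Kv}{32}},\ \frac{Kv}{4+2\varepsilon K^2v^2}\Big\}\Big\}.$$

*Proof.* In both parts we pad the instance to $n$ coefficients with unused ones of type 1.

(a) For $i=0,\dots,T-1$, take $T^i$ coefficients of type $T^i$. These are at most $T^T$ coefficients in all. Call their set $A$, so that $\omega(A)=T$.

Suppose that a safe set has overprotection at most $T/4$. The rank intervals $(T^{i-1},T^i]$ are disjoint, so Lemma 5 with $u=T$ gives $DEV(1_A)\ge T/2$. By Lemma 4, $R(1_A)\le1+2\varepsilon T^2$. The claim follows.

(b) Let $I$ be as in Lemma 2. For each $s=1,2,4,\dots,2^{I-1}$, take a group of $vs/2$ coefficients of type $s$. These are fewer than $v2^I\le n$ coefficients.

Suppose that a safe $K$-band set has overprotection at most $u/4$, and let $s$ be free. Each coefficient $j$ then has a single deviation value $\delta_j\ge0$ on all ranks in $(s/u,vs]$.

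Split the group of type $s$ into $v/2$ parts of size $s$. By Lemma 5, the $\delta_j$ sum to at least $1/2$ on each part. Placing the whole group in the ranks $(vs/2,vs]$ therefore yields a deviation of at least $v/4$.

These rank intervals are disjoint for different $s$. By Lemma 2 we can choose $K$ free values, and we let $A$ be the union of their groups. Then $DEV(1_A)\ge Kv/4$ and $\omega(A)=Kv/2$. The last two bounds of Lemma 4 complete the proof. $\square$

This proof uses only binary vectors $x$. The same bounds thus hold if safety and overprotection are defined on $\{0,1\}^n$, as is natural for the binary programs of [8].

## 5 The Price of $K$ Bands

We now combine the upper and lower bounds. All lower bounds in this section are attained by symmetric deviations with values in $\{-1,0,1\}$.

**Theorem 3.** *Let $h=\min\{K,\lfloor\ln n\rfloor\}$ and*
$$F=h^{1/3}n^{1/(3h+2)}+h^{1/2}n^{1/(4h+2)}.$$
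*There are absolute constants $c,C>0$ such that*
$$c\sqrt\varepsilon\,F\le\rho(n,K,\varepsilon)\le C\,F/\sqrt\varepsilon .$$
*In particular, for fixed $\varepsilon$, we have $\rho=\Theta(\sqrt{\ln n})$ for all $K\ge\ln n$.*

*Proof.* Let $F_1$ and $F_2$ be the two summands of $F$.

For the upper bound, we apply Theorem 2 with $h$ in place of $K$ and
$$u=\lceil\min\{F,F^2/h\}\rceil,\qquad v=\lceil2F^2/h\rceil .$$
Its hypothesis holds in both possible cases:

- If $F^2/h\le F$, then $u^hv^{h+1}\ge(F_2^2/h)^{2h+1}=n$.
- Otherwise $u^hv^{h+1}\ge2^{h+1}F_1^{3h+2}h^{-h-1}=2^{h+1}h^{-1/3}n\ge n$.

Since $u\le2F$ and $u,v\le3F^2/h$, the second term of the minimum gives $\Phi=O(F/\sqrt\varepsilon)$.

For the lower bound, Corollary 1 and Proposition 1 give $\rho\ge\sqrt\varepsilon F_2/32$. This suffices if $F_1\le3\sqrt h$, since then $F_1\le3F_2$.

Otherwise $h=K$, because $h=\lfloor\ln n\rfloor$ would give $F_1\le e\,h^{1/3}$. Let $u$ and $v$ be the largest powers of two not exceeding $F_1/2$ and $F_1^2/K$, respectively. Then $u\ge1$, $v\ge2$ and
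$$2^Ku^Kv^{K+1}\le F_1^{3K+2}K^{-K-1}\le n.$$
As $u>F_1/4$ and $Kv>F_1^2/2$, Proposition 2(b) gives $\rho\ge F_1/16$. $\square$

Small risk levels behave differently, and for them we obtain constants that do not depend on $\varepsilon$. Let $\kappa$ be the largest integer with $\kappa^\kappa\le n$, so that $\kappa=(1+o(1))\ln n/\ln\ln n$.

**Theorem 4.** *Let $\ell=\min\{K,\kappa\}$ and $G=\ell^{1/2}n^{1/(2\ell+1)}$. There is an absolute constant $C$ such that*
$$\rho(n,K,\varepsilon)\le C\,G\quad\text{for all }\varepsilon\le1/20 .$$
*If also $\varepsilon\le G^{-2}$, then $\rho(n,K,\varepsilon)\ge G/54$. For $K\ge\kappa$, we have $\kappa/2\le G\le3\kappa$.*

*Proof.* From $n\ge\ell^\ell$ we get $G\ge\ell^{1-1/(4\ell+2)}\ge\ell/2$. If $\ell=\kappa$, then $n<(\kappa+1)^{\kappa+1}$ gives
$$G\le\sqrt{\kappa(\kappa+1)}\,(\kappa+1)^{1/(4\kappa+2)}\le3\kappa .$$

For the upper bound, we apply Theorem 2 with $\ell$ in place of $K$, $u=\lceil G\rceil$ and $v=\lceil2G/\ell\rceil$. Here $u^\ell v^{\ell+1}\ge2^{\ell+1}\ell^{-1/2}n\ge n$. The first term of the minimum gives $\Phi=O(G+\ell)=O(G)$.

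For the lower bound, suppose first that $G\le3\ell$. Since $\varepsilon\ell^2\le4$, Proposition 2(a) with $T=\ell$ gives $\rho\ge\ell/18\ge G/54$.

If $G>3\ell$, then $\ell=K$. Let $u$ and $v$ be the largest powers of two not exceeding $G/2$ and $G/K$, respectively. Then $u\ge1$, $v\ge2$ and
$$2^Ku^Kv^{K+1}\le G^{2K+1}K^{-K-1}\le n.$$
We have $u>G/4$ and $G/2<Kv\le G$, so $\varepsilon K^2v^2\le1$. Proposition 2(b) gives $\rho\ge\min\{G/16,G/12\}=G/16$. $\square$

For large $n$, the condition $\varepsilon\le G^{-2}$ holds whenever $\varepsilon\le1/n$, both for fixed $K$ and for $K\ge\kappa$. This gives the last row of the table in Section 1.

## 6 Two Variants of the Model

The model of [8] lets each coefficient have its own sequence of deviations, and this is why separation requires a flow computation. Call a set *proportional* if $d_j(r)=w_j\lambda_r$ with $w_j\ge0$ and $\lambda$ non-increasing, where deviations are still measured from the means. For such a set, the worst scenario is found by sorting the numbers $w_jx_j$. We show that this simplification is expensive.

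**Proposition 3.** *Let $m=\lfloor n/2\rfloor$. There are symmetric deviations in $\{-1,0,1\}$ for which every safe proportional set, with any number of bands, has overprotection at least $(\varepsilon m/4)^{1/4}$.*

*Proof.* Take a group $A_1$ of $m$ random signs and a group $A_2$ of $m$ coefficients of type $m$. Let $\rho$ be the overprotection. By Lemma 1 we may assume $\lambda\ge0$.

Safety gives $w_j\lambda_1\ge1$ for $j\in A_1$. Put $Q=(\lambda_1+\dots+\lambda_m)/\lambda_1$. By (2),
$$Q\le DEV(1_{A_1})\le\rho\sqrt{m/\varepsilon}.$$
For $j\in A_2$, Lemma 4 applied to $\{j\}$ gives $w_j\lambda_1\le2\rho/m$. Applied to $A_2$, it then gives
$$1\le DEV(1_{A_2})\le2\rho Q/m\le2\rho^2/\sqrt{\varepsilon m}.\qquad\square$$

For fixed $\varepsilon$, the flow computation thus reduces the worst-case loss from at least order $n^{1/4}$ to order $\sqrt{\ln n}$.

The remaining loss arises because the adversary may fill all bands at the same time. It disappears if the bands draw on one weighted budget, as in knapsack uncertainty [16]. With $k$ ranging over $0,\dots,\lceil\log_2n\rceil$, define
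$$DEV^*(x)=\max\Big\{\sum_{j,k}2\beta_j(2^k)\,x_jy_{jk}:\ \sum_ky_{jk}\le1\ \ \forall j,\quad\sum_{j,k}2^{-k}y_{jk}\le3,\quad y\ge0\Big\}.$$

**Proposition 4.** *For all $x\ge0$, we have $R(x)\le DEV^*(x)\le160\,R(x)$.*

*Proof.* Scale $x$ so that $\sum_jm_j=1$. By (9) and (10), $\beta_j(2^k)x_j\le m_j+2^{-k}$. Hence $DEV^*(x)\le2(1+3)=8$.

For the other direction, let $k(j)$ be the largest admissible $k$ with $m_j\le2^{-k}$. Then $2^{-k(j)}\le2m_j+1/n$, so the choice $y_{j,k(j)}=1$ respects the budget. By (9), its value is at least 2.

Thus $2\|x\|_M\le DEV^*(x)\le8\|x\|_M$, and Lemma 3 applies. $\square$

By duality, $DEV^*(x)$ is the minimum of $3w+\sum_jz_j$ subject to $w,z\ge0$ and $2^{-k}w+z_j\ge2\beta_j(2^k)x_j$. This counterpart has $O(n\log n)$ inequalities, like the one of [8] with logarithmically many bands.

## 7 Conclusions and Future Work

For independent coefficients, and for sets that must be safe for all non-negative solutions, we determined the worst-case conservatism of the multi-band model up to constant factors in two regimes: fixed risk levels and small risk levels. Logarithmically many bands achieve the best possible order. No number of bands makes the loss bounded, but pooling the band budgets does.

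Three questions remain open. The first is the exact dependence on $\varepsilon$ between the regimes of Theorems 3 and 4. The second is the best constant in Proposition 4, which we did not optimize. The third is the number of samples needed to carry out the calibration of Theorem 2 from data.
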